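# A lower bound for the local rate of the alternating directions method with block penalty matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the unrelaxed alternating directions method can be accelerated by giving each block of a dual block angular problem its own penalty matrix. The objective is a sum of convex terms, twice continuously differentiable near a solution at which the total Hessian is positive definite. Suppose that no term supplies more than a fraction $\ell$ of this Hessian in any direction. We prove that, for every choice of block penalty matrices, the local convergence factor of the primal-dual iteration is at least $\sqrt{1-\ell}/(1+\sqrt{1-\ell})$, while the factor $1/2$ can always be approached. With $n$ shared variables, the bound improves to $1/2-(1+o(1))\ell^2/32$ as $n\ell\to0$. The constant $1/32$ is exact, and is reached by giving unequal penalties to identical blocks. The bounds extend, locally and outside a null set of late iterates, to prescribed variable penalties with a positive definite limit. We apply the results to the Fermat-Weber problem.

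**Keywords:** alternating direction methods, penalty matrices, lower bounds, block angular programs, indefinite inner products.

## 1 Introduction

We study the speed of the alternating directions method (ADI, also known as ADMM) on the dual block angular problem

$$
\min_{x,\,z}\ f(x):=\sum_{i=1}^K f_i(x_i)\qquad\text{subject to}\qquad x_i+b_i=B_iz,\quad i=1,\dots,K, \tag{1}
$$

in which the $f_i$ are closed, proper and convex, $z\in\mathbb R^n$ and $x=(x_1,\dots,x_K)\in\mathbb R^N$. We abbreviate the constraints to $x+b=Bz$. The case $B_i=I$ is consensus optimization.

We work at a regular solution.

**Assumption 1.1** *Problem (1) has a solution $(\bar x,\bar z)$, each $f_i$ is $C^2$ near $\bar x_i$, and the Hessians $F_i:=\nabla^2f_i(\bar x_i)$ satisfy $Q:=\sum_iB_i^TF_iB_i\succ0$.*

The individual $F_i$ may be singular. We put $F:=\operatorname{diag}(F_1,\dots,F_K)$ and define the *leverage* of the problem as the least number $\ell$ such that

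$$
B_i^TF_iB_i\preceq \ell\,Q,\qquad i=1,\dots,K. \tag{2}
$$

Thus $1/K\le\ell\le1$, and $\ell$ is small when the curvature is shared among many blocks.

Kontogiorgis and Meyer [8] allow the ADI penalty to be a symmetric positive definite (spd) matrix $H^t$ that changes with the iteration. For problem (1) their method is

$$
x^{t+1}=\operatorname*{argmin}_x\ f(x)+{p^t}^TH^tx+\tfrac12\|x+b-Bz^t\|^2_{H^t} \tag{3}
$$

$$
z^{t+1}=\operatorname*{argmin}_z\ -{p^t}^TH^tBz+\tfrac12\|x^{t+1}+b-Bz\|^2_{H^t} \tag{4}
$$

$$
p^{t+1}=p^t+x^{t+1}+b-Bz^{t+1}. \tag{5}
$$

We call an spd matrix $H=\operatorname{diag}(H_1,\dots,H_K)$, partitioned like $x$, a *block penalty*. With such a penalty, step (3) splits into $K$ independent problems.

**Assumption 1.2** *The $H^t$ are block penalties, do not depend on the iterates, and converge to a block penalty $H$.*

The monotonicity condition of [8, assumption 1.3] implies convergence to an spd limit. The heuristic tested in [8, section 6] satisfies all of assumption 1.2.

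To define the rate, let $w^t:=Bz^t+p^t$ and

$$
P_H:=B(B^THB)^{-1}B^TH,\qquad J_H(v):=b+\operatorname*{argmin}_x\left\{f(x)+\tfrac12\|x+b-v\|_H^2\right\}.
$$

For $t\ge1$, steps (4) and (5) give $Bz^t=P_{H^{t-1}}w^t$. Hence $w^t$ determines $(z^t,p^t)$, and

$$
w^{t+1}=\Psi_t(w^t):=J_{H^t}\big((2P_{H^{t-1}}-I)w^t\big)+(I-P_{H^{t-1}})w^t. \tag{6}
$$

For a constant penalty $H$ this is the Douglas-Rachford form of the method [2, 10]. It has the fixed point $\bar w=B\bar z+\bar p$, where $\bar p=-H^{-1}\nabla f(\bar x)$, and its Jacobian there is

$$
T=\tfrac12\Big[I+\big(2(F+H)^{-1}H-I\big)(2P_H-I)\Big]. \tag{7}
$$

The *local convergence factor* $\rho(H)$ is the spectral radius of $T$. Linearizations of this kind are studied in [6, 9].

The experiments in [8] show that separate penalties for the blocks can save many iterations, and rules for selecting them have since been developed in [16, 18]. Optimal parameters and scalings are known for certain quadratic problems [3, 17]. Giselsson and Boyd [4] select a metric by minimizing a rate bound that is tight over a class of problems; other bounds for classes appear in [11, 12]. Tightness over a class, however, does not limit what can be achieved by tuning the penalty to one instance.

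The closest earlier result known to us is due to Iutzeler, Bianchi, Ciblat and Hachem [6, corollary 1]. For scalar consensus problems with equal curvatures and one common penalty, they show that the best factor is $1/2$.

Here we bound $\rho(H)$ from below for every instance satisfying assumption 1.1 and every block penalty. The value $1/2$ turns out not to be a lower bound, even for identical blocks. It can be beaten only by a margin that vanishes with $\ell$, and we find the exact asymptotic size of the largest margin as $n\ell\to0$. On problems of small leverage, therefore, tuning cannot yield much more than one binary digit per iteration.

Section 2 proves the lower bounds, and section 3 gives the matching example. Section 4 treats arbitrary starting points and problems with coupling constraints. Section 5 applies the results to the Fermat-Weber problem, the test problem of [8].

## 2 The lower bound theorem

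**Theorem 2.1** *Let assumption 1.1 hold.*

*(i) Every block penalty $H$ satisfies*
$$\rho(H)\ \ge\ \frac{\sqrt{1-\ell}}{1+\sqrt{1-\ell}}\ =\ \frac12-\frac{\ell}{2(1+\sqrt{1-\ell})^2}.$$

*(ii) There is an absolute constant $c$ such that, if $n\ell\le1/16$, every block penalty $H$ satisfies*
$$\rho(H)\ \ge\ \frac12-\frac{\ell^2}{32}\big(1+c\sqrt{n\ell}\,\big).$$

*(iii) $\rho(F+\epsilon I)\to1/2$ as $\epsilon\downarrow0$.*

*(iv) Let assumption 1.2 also hold. There are an index $t_0$ and a ball $\mathcal B$ centered at $\bar w$ with the following property. For each $s\ge t_0$, the points $w^s$ from which the iterates (6) remain in $\mathcal B$ for all $t\ge s$ and satisfy $\limsup_t\|w^t-\bar w\|^{1/t}<\rho(H)$ form a Lebesgue null set.*

The proof is divided into lemmas. Lemma 2.2 reduces $T$ to a product of two symmetric matrices. If $\rho(H)<1/2$, this product has an $n$-dimensional invariant subspace on which several quadratic forms are nonpositive (lemma 2.3). A trace over that subspace gives part (i) in lemma 2.4. Lemmas 2.5–2.7 obtain part (ii) by estimating the restricted operator and its inverse together. Lemma 2.8 returns to the nonlinear iteration.

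We write $\rho$ for $\rho(H)$ and ${}^*$ for the conjugate transpose. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the singular values, so that $\|XY\|_1\le\|X\|\,\|Y\|$.

Define

$$
C:=H^{-1/2}FH^{-1/2},\qquad U:=H^{1/2}B(B^THB)^{-1/2},\qquad G:=U^TCU,
$$

$$
R:=(I-C)(I+C)^{-1},\qquad S:=I-2UU^T,\qquad W:=SR.
$$

The columns of $U$ are orthonormal, so $S$ is a reflection with exactly $n$ negative eigenvalues. After an orthogonal change of coordinates within each block, we may assume that $C=\operatorname{diag}(q_1,\dots,q_N)$, with $q_j\ge0$. Then $R$ is diagonal, with entries $r_j=(1-q_j)/(1+q_j)\in(-1,1]$. We denote the rows of $U$ by $u_j^T$.

**Lemma 2.2** *(i) The eigenvalues of $T$ are the numbers $\zeta=(1-\nu)/2$, where $\nu$ is an eigenvalue of $W$. Every such $\nu$ has $|\nu|\le1$.*

*(ii) $G\succ0$, and $q_ju_ju_j^T\preceq\ell G$ for all $j$. Equivalently, $q_ju_j^TG^{-1}u_j\le\ell$.*

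*(iii) $I+W$ is invertible, $\rho<1$, and*

$$
\Gamma:=(I-W)(I+W)^{-1}=C+(I+C)UG^{-1}U^T(I-C). \tag{8}
$$

*The eigenvalues of $\Gamma$ are the numbers $\zeta/(1-\zeta)$, and have modulus at most $\rho/(1-\rho)$.*

**Proof:** By (7), $H^{1/2}TH^{-1/2}=\frac12(I-RS)$. Since $RS=W^T$ is a product of two contractions, (i) follows.

Let $\Theta=(B^THB)^{-1/2}$. Then $G=\Theta Q\Theta$, and the sum of $q_ju_ju_j^T$ over the coordinates of block $i$ is $\Theta B_i^TF_iB_i\Theta$. So (2) gives (ii).

For (iii), take any vector $\xi$, and put $v=2U^TR\xi$ and $y=(I+W)\xi$. Then $y+Uv=(I+R)\xi$. Because $C(I+R)=I-R$, we have $(I-C)(y+Uv)=2R\xi$. Multiplication by $U^T$ gives

$$Gv=U^T(I-C)y.$$

Thus $y=0$ forces $v=0$ and then $\xi=0$, so $I+W$ is invertible. With (i), this gives $\rho<1$. Finally,

$$(I-W)\xi=(I-R)\xi+Uv=Cy+(I+C)Uv,$$

which is (8). The last assertion follows from $(1-\nu)/(1+\nu)=\zeta/(1-\zeta)$. ∎

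Parts (i) and (ii) of the theorem are trivial if $\rho\ge1/2$. In lemmas 2.3, 2.4, 2.6 and 2.7 we therefore assume that

$$\delta:=1-2\rho>0.$$

Every eigenvalue of $W$ then has real part at least $\delta$, and the real eigenvalues lie in $[\delta,1]$.

The second part of the next lemma is a finite-dimensional form of Pontryagin's invariant subspace theorem [14, 5]. We include a proof because we need one subspace to serve several forms.

**Lemma 2.3** *(i) For every real $\sigma<\delta$, the matrix $R-\sigma S$ is nonsingular and has exactly $n$ negative eigenvalues.*

*(ii) There is an $n$-dimensional $W$-invariant subspace $\mathcal L\subseteq\mathbb C^N$ such that*

$$
y^*S\,\phi(W)\,y\le0\qquad\forall y\in\mathcal L \tag{9}
$$

*for every real rational function $\phi$ that is nonnegative on $[\delta,1]$ and has no finite pole other than $-1$.*

**Proof:** The matrix $R-\sigma S=S(W-\sigma I)$ is nonsingular for $\sigma<\delta$, so its inertia is constant on that interval. Letting $\sigma\to-\infty$ shows that this is the inertia of $S$. This proves (i).

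Choose real symmetric matrices $R_k\to R$ such that $W_k=SR_k$ has simple eigenvalues. This is possible because the discriminant of the characteristic polynomial is a polynomial in the entries of $R_k$, and is nonzero for a suitable $R_k$ commuting with $S$.

If $W_ky=\nu y$ and $W_ky'=\nu'y'$, evaluating $y'^*R_ky$ in two ways gives

$$(\nu-\overline{\nu'})\,y'^*Sy=0.$$

Hence $\mathbb C^N$ is an $S$-orthogonal direct sum of lines, one for each real eigenvalue, and planes, one for each conjugate pair. The form $y^*Sy$ is nondegenerate on each summand. On each plane it vanishes at both eigenvectors, so it has one positive and one negative square there.

Let $\mathcal L_k$ be spanned by the eigenvectors with $\operatorname{Im}\nu>0$, together with those for which $\nu$ is real and $y^*Sy<0$. Counting negative squares gives $\dim\mathcal L_k=n$. Expand $y=\sum_ic_iy_i\in\mathcal L_k$ in these eigenvectors. For a real rational $\psi$ without poles on the spectrum,

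$$y^*S\psi(W_k)y=\sum_{\nu_i\ \mathrm{real}}\psi(\nu_i)\,|c_i|^2\,y_i^*Sy_i.$$

Along a subsequence, orthonormal bases of the $\mathcal L_k$ converge to a basis of a $W$-invariant subspace $\mathcal L$. Given $\phi$ and $\eta>0$, the function $\psi=\phi+\eta$ is positive at all real eigenvalues of $W_k$ for large $k$. The last display is then nonpositive. Letting $k\to\infty$ and then $\eta\to0$ gives (9). ∎

By part (i) with $\sigma=0$, the set $\mathcal N:=\{j:r_j<0\}$ has exactly $n$ elements, and $r_j>0$ for $j\notin\mathcal N$. By (9) with $\phi(\nu)=\nu$, we have $y^*Ry\le0$ on $\mathcal L$. No nonzero vector of $\mathcal L$ can therefore vanish on $\mathcal N$. Consequently, *the components indexed by $\mathcal N$ are coordinates on $\mathcal L$*.

**Lemma 2.4** $\rho/(1-\rho)\ge\sqrt{1-\ell}$.

**Proof:** Fix $j\in\mathcal N$, so that $q_j>1$. Let $y\in\mathcal L$ have $y_j=1$ and vanish on the rest of $\mathcal N$, and put $v=G^{-1}U^T(I-C)y$. Apply (9) with $\phi(\nu)=\nu(1-\nu)/(1+\nu)$. By (8) and $R(I+C)=I-C$,

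$$0\ \ge\ y^*R\Gamma y=\sum_ir_iq_i|y_i|^2+v^*Gv\ \ge\ r_jq_j+v^*Gv.$$

Lemma 2.2(ii) now gives $|u_j^Tv|^2\le(u_j^TG^{-1}u_j)(v^*Gv)\le\ell|r_j|$. Hence

$$\operatorname{Re}(\Gamma y)_j=q_j+(1+q_j)\operatorname{Re}u_j^Tv\ \ge\ q_j-\sqrt{\ell(q_j^2-1)}\ \ge\ \sqrt{1-\ell}.$$

The last step is the Cauchy-Schwarz inequality for $(\sqrt\ell,\sqrt{1-\ell})$ and $(\sqrt{q_j^2-1},1)$.

As $j$ ranges over $\mathcal N$, the numbers $(\Gamma y)_j$ are the diagonal entries of the restriction of $\Gamma$ to $\mathcal L$. Taking the trace, we find an eigenvalue of $\Gamma$ with real part at least $\sqrt{1-\ell}$. Lemma 2.2(iii) completes the proof. ∎

The second-order bound rests on the following matrix inequality.

**Lemma 2.5** *Let $\Lambda\succ0$ and $X$ be $n\times n$ matrices, and let the eigenvalues $\nu_k$ of $X$ have nonnegative real parts. Then*

$$\|\Lambda^{-1/2}X+\Lambda^{1/2}\|_1\ \ge\ \sqrt2\,\sum_k|\nu_k|^{1/2}.$$

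**Proof:** After a unitary similarity applied to both matrices, $X$ is upper triangular. Write $\Lambda=LL^*$, where $L$ is upper triangular with diagonal entries $l_k>0$. The matrix $L^{-1}\Lambda^{1/2}$ is unitary, so the norm in question equals $\|L^{-1}X+L^*\|_1$. This is at least the sum of the moduli of the diagonal entries $\nu_k/l_k+l_k$. Finally, $|\nu_k/l_k+l_k|^2\ge|\nu_k|^2/l_k^2+l_k^2\ge2|\nu_k|$. ∎

**Lemma 2.6** *Suppose that $\epsilon:=\sqrt{n\ell}\le1/4$. Put $G':=\sum_j\min\{q_j,1\}\,u_ju_j^T$ and $\delta':=(1-8\epsilon^2)\delta$. Then*

*(i) $\delta\le\ell\le\epsilon^2$ and $(1-\epsilon^2)G\preceq G'\preceq I$.*

*(ii) $u_j^TG'^{-1}u_j\le\ell/(1-\epsilon^2)$ for $j\in\mathcal N$, and $\|u_j\|^2\le2\ell$ whenever $r_j<\delta$.*

*(iii) $r_j\ge\delta'$ for $j\notin\mathcal N$.*

**Proof:** Lemma 2.4 gives $\rho\ge(1-\ell)/2$, that is, $\delta\le\ell$. By lemma 2.2(ii),

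$$I=U^TU\ \succeq\ G'\ \succeq\ G-\sum_{j\in\mathcal N}q_ju_ju_j^T\ \succeq\ (1-n\ell)G.$$

This proves (i). It follows that, when $q_j>0$,

$$\|u_j\|^2\le u_j^TG'^{-1}u_j\le\frac{\ell}{(1-\epsilon^2)q_j}.$$

Now $q_j>1$ on $\mathcal N$, and $q_j\ge15/17$ if $r_j<\delta\le1/16$. This proves (ii).

For (iii) we may suppose that $0<r_j<\delta$. Let $0<\sigma<\delta$. By lemma 2.3(i), some unit vector $y$ supported on the $n+1$ coordinates $\mathcal N\cup\{j\}$ satisfies $y^TRy>\sigma y^TSy$. Here $y^TRy\le r_j$, while (ii) gives $y^TSy\ge1-4(n+1)\ell\ge1-8\epsilon^2$. Let $\sigma\uparrow\delta$. ∎

**Lemma 2.7** *Under the hypothesis of lemma 2.6,*

$$
\delta\ \le\ \frac{\ell^2}{16}\cdot\frac{(1+34\epsilon)^2(1+2\epsilon)}{(1-\epsilon)^2(1-4\epsilon^2)(1-8\epsilon^2)}. \tag{10}
$$

**Proof:** Let $\Lambda=\operatorname{diag}(|r_j|:j\in\mathcal N)$, and let $U_-$ consist of the rows of $U$ indexed by $\mathcal N$. Choose the $N\times n$ matrix $Y$ whose columns span $\mathcal L$ and whose rows indexed by $\mathcal N$ form $\Lambda^{-1/2}$. Then $WY=YX$, where the eigenvalues $\nu_k$ of $X$ have positive real parts. Put

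$$Z_1:=U^TRY,\qquad Z_2:=U^TY.$$

The rows indexed by $\mathcal N$ in the equations $YX=SRY$ and $RYX^{-1}=SY$ read

$$
\Lambda^{-1/2}X+\Lambda^{1/2}=-2U_-Z_1,\qquad \Lambda^{1/2}X^{-1}+\Lambda^{-1/2}=2U_-Z_2. \tag{11}
$$

Apply lemma 2.5 to $(\Lambda,X)$ and to $(\Lambda^{-1},X^{-1})$. Since $\sum|\nu_k|^{1/2}\sum|\nu_k|^{-1/2}\ge n^2$, we obtain

$$
\|U_-Z_1\|_1\,\|U_-Z_2\|_1\ \ge\ n^2/2. \tag{12}
$$

We shall bound the left side from above.

The first equation in (11) and lemma 2.6(ii) give

$$\operatorname{tr}\Lambda\le\operatorname{Re}\operatorname{tr}(X+\Lambda)\le2\|\Lambda^{1/2}U_-\|\,\|Z_1\|\le2\sqrt{2\ell\operatorname{tr}\Lambda}\ \|Z_1\|.$$

The second equation is treated in the same way. As $\ell\le\epsilon^2$, we get

$$
\operatorname{tr}\Lambda\le8\epsilon^2\|Z_1\|^2,\qquad\operatorname{tr}\Lambda^{-1}\le8\epsilon^2\|Z_2\|^2. \tag{13}
$$

Let $Y_j$ denote row $j$ of $Y$, and put $k_j:=r_j\|Y_j\|^2$ for $j\notin\mathcal N$. From $\operatorname{tr}Y^*RY\le0$ we have $\sum k_j\le n$. Therefore

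$$\|Z_1\|^2\le\|RY\|^2=\operatorname{tr}\Lambda+\sum_{j\notin\mathcal N} r_jk_j\le2n,$$

and (13) gives $\operatorname{tr}\Lambda\le16\epsilon^2n$. Define

$$\mu:=\sum_{j\notin\mathcal N}k_j(1-\delta'/r_j).$$

By lemma 2.6(iii), $0\le\mu\le n$. We show that $Z_2$ is controlled by $n-\mu$, and $Z_1$ by $\mu$.

For $Z_2$, use (9) with $\phi(\nu)=\nu-\delta'$. This gives

$$0\ \ge\ \operatorname{tr}Y^*(R-\delta'S)Y=-n+\mu-\delta'\operatorname{tr}\Lambda^{-1}+2\delta'\|Z_2\|^2.$$

In view of (13),

$$
\|Z_2\|^2\le\frac{n-\mu}{2\delta'(1-4\epsilon^2)}. \tag{14}
$$

For $Z_1$, let $D$ be diagonal with entries $d_j=1+\epsilon-\min\{q_j,1\}$, and put

$$M:=(1+\epsilon)(U^TDU)^{-1}-I.$$

Since $U^TDU=(1+\epsilon)I-G'$, we have

$$
M\succ0,\qquad M^{-1}+I=(1+\epsilon)G'^{-1}. \tag{15}
$$

The matrix $D^{1/2}U(U^TDU)^{-1}U^TD^{1/2}$ is an orthogonal projector, so $U(U^TDU)^{-1}U^T\preceq D^{-1}$. Also, (9) with $\phi(\nu)=\nu^2$ gives $Y^*RSRY\preceq0$, whence $\|Z_1\|^2\ge\frac12\|RY\|^2$. These two facts yield

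$$
\|M^{1/2}Z_1\|^2\le\sum_jr_j^2\|Y_j\|^2\Big(\frac{1+\epsilon}{d_j}-\frac12\Big). \tag{16}
$$

On $\mathcal N$ we have $d_j=\epsilon$. These terms contribute at most $(1+\epsilon)\epsilon^{-1}\operatorname{tr}\Lambda\le16\epsilon(1+\epsilon)n$.

For $j\notin\mathcal N$, write $r=r_j$ and $\theta=2r/(2r+\epsilon)\le1$. Then $d_j=\epsilon+2r/(1+r)$, so $r/d_j\le\theta(1+r)/2$, and

$$r\Big(\frac{1+\epsilon}{d_j}-\frac12\Big)\le\frac\theta2\big[(1+\epsilon)(1+r)-r\big]\le\frac{1+2\epsilon}2\,\theta.$$

Moreover, since $r\ge\delta'$ and $\delta'\le\epsilon^2$,

$$\theta=\theta\Big(1-\frac{\delta'}r\Big)+\frac{\theta\delta'}r\le1-\frac{\delta'}r+\frac{2\delta'}\epsilon\le1-\frac{\delta'}r+2\epsilon.$$

These terms contribute at most $\frac12(1+2\epsilon)(\mu+2\epsilon n)$ to (16). Altogether,

$$
\|M^{1/2}Z_1\|^2\le\tfrac12(1+2\epsilon)(\mu+34\epsilon n). \tag{17}
$$

By (15) and lemma 2.6(ii),

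$$
\|U_-M^{-1/2}\|\,\|U_-\|\le\tfrac12\operatorname{tr}U_-(M^{-1}+I)U_-^T\le\frac{n\ell}{2(1-\epsilon)}. \tag{18}
$$

The left side of (12) is at most $\|U_-M^{-1/2}\|\,\|M^{1/2}Z_1\|\,\|U_-\|\,\|Z_2\|$. Insert (14), (17) and (18), and use $(\mu+34\epsilon n)(n-\mu)\le n^2(1+34\epsilon)^2/4$. The result is

$$\frac{n^2}2\le\frac{n\ell}{2(1-\epsilon)}\cdot\frac{n(1+34\epsilon)}4\sqrt{\frac{1+2\epsilon}{\delta'(1-4\epsilon^2)}},$$

which rearranges to (10). ∎

The last lemma uses the standard cone argument of stable manifold theory [15].

**Lemma 2.8** *Under assumptions 1.1 and 1.2, the conclusion of theorem 2.1(iv) holds.*

**Proof:** We may assume $\rho>0$. Split $\mathbb R^N=E_1\oplus E_2$ into $T$-invariant subspaces, where $E_1$ belongs to the eigenvalues of modulus $\rho$ and $E_2$ to the others. Choose $0<\alpha_2<\alpha_1<\rho$ and norms such that $|Td_1|\ge\alpha_1|d_1|$ on $E_1$ and $|Td_2|\le\alpha_2|d_2|$ on $E_2$. Put $|d_1+d_2|=\max\{|d_1|,|d_2|\}$.

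Apply the implicit function theorem to $\nabla f(x)+H(x+b-v)=0$. It shows that $J_H(v)$ is jointly $C^1$ in $(v,H)$ near $(B\bar z-\bar p,H)$. Hence $\Psi_t'(w)\to T$ as $t\to\infty$ and $w\to\bar w$. Choose $t_0$ and $\mathcal B$ so that the operator norm of $\Psi_t'(w)-T$ is at most $(\alpha_1-\alpha_2)/2$ for $t\ge t_0$ and $w\in\mathcal B$.

Let $d^t=d_1^t+d_2^t$ be the difference of two sequences with the properties listed in (iv), and let $d^s\ne0$. Suppose that $|d_1^s|\ge|d_2^s|$. By induction,

$$|d_1^{t+1}|\ \ge\ \tfrac12(\alpha_1+\alpha_2)|d_1^t|\ \ge\ |d_2^{t+1}|,\qquad t\ge s,$$

and in particular $d_1^t\neq0$. Both sequences tend to $\bar w$, so $d_1^{t+1}=Td_1^t+o(|d_1^t|)$. For every $\alpha<\rho$ there is a norm on $E_1$ in which $|Td_1|\ge\alpha|d_1|$. It follows that $\liminf_t|d^t|^{1/t}\ge\rho$, contrary to the choice of the two sequences.

Thus $|d_1^s|<|d_2^s|$. The set in (iv) is therefore the graph of a Lipschitz function on a subset of $E_2$. It is null because $\dim E_2<N$. ∎

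**Proof of theorem 2.1:** Part (i) follows from lemma 2.4. Part (ii) follows from lemma 2.7, since $\rho=(1-\delta)/2$ and the second factor in (10) is at most $1+c\epsilon$ on $[0,1/4]$ for an absolute constant $c$. Part (iv) is lemma 2.8.

Part (iii) uses the familiar device of matching the penalty to the curvature [3, 4]. Take $H=F+\epsilon I$, and let $E$ be the orthogonal projector onto $\ker F$. As $\epsilon\downarrow0$, we have $R\to E$ and $U\to F^{1/2}BQ^{-1/2}$. The range of the latter matrix is orthogonal to $\ker F$, so $W\to E$. Since $E\ne I$, the matrix $\frac12(I-E)$ has spectral radius $1/2$. ∎

## 3 A matching example

Consider the computation of the mean of $K$ vectors $b_i\in\mathbb R^n$, that is, problem (1) with

$$
f_i(x_i)=\tfrac12\|x_i\|^2,\qquad B_i=I. \tag{19}
$$

Here $\ell=1/K$. Let $P$ be the orthogonal projector onto the range of $B$. A common penalty $H=\lambda I$ gives

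$$
T=\frac\lambda{1+\lambda}P+\frac1{1+\lambda}(I-P). \tag{20}
$$

For $K\ge2$ the best such choice is $\lambda=1$, with factor $1/2$, in agreement with [6]. Although all blocks have the same Hessian, it is better to treat them unequally.

**Theorem 3.1** *Fix $0<\gamma<1/8$. For problem (19), let $H_i=\lambda_iI$, where*

$$\lambda_1=1-\frac1{2K},\qquad\lambda_2=K-2,\qquad\lambda_3=\dots=\lambda_K=1+\frac\gamma{K^2}.$$

*Then $\rho(H)=1/(2+\gamma/K^2)$ for all sufficiently large $K$ and all $n$. Consequently, as $K\to\infty$ with $n/K\to0$, the infimum over all block penalties satisfies*

$$\inf_H\rho(H)=\frac12-\frac{1+o(1)}{32K^2}.$$

**Proof:** With these penalties the iteration consists of $n$ copies of a scalar one, so take $n=1$. Then $q_j=1/\lambda_j$ and $u_j^2/G=\lambda_j/K$. By (8),

$$\det(\tau I-\Gamma)=-\frac{g_K(\tau)}K\prod_j(\tau-q_j),\qquad g_K(\tau):=\sum_j\frac{\lambda_j-q_j}{\tau-q_j}-K.$$

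For large $K$ the function $g_K$ has three distinct poles. The eigenvalues of $\Gamma$ are thus $q_3$, with multiplicity $K-3$, and the three zeros of $g_K$.

Put $\tau=1-\theta/K$ and let $K\to\infty$. Locally uniformly in $\theta\in\mathbb C\setminus\{0,-\frac12\}$, the term $j=1$ tends to $1/(\theta+\frac12)$. The term $j=2$ equals $K+\theta-1+O(1/K)$, and the sum of the remaining terms tends to $-2\gamma/\theta$. Hence

$$g_K(1-\theta/K)\ \longrightarrow\ \frac{\theta^3-\frac12\theta^2+(\frac12-2\gamma)\theta-\gamma}{\theta(\theta+\frac12)}.$$

By the Routh-Hurwitz criterion, all roots $\theta_k$ of the numerator have positive real parts when $0<\gamma<\frac12(\frac12-2\gamma)$. This is the condition $0<\gamma<1/8$.

By Hurwitz's theorem, the zeros of $g_K$ are $\tau_k=1-\theta_k/K+o(1/K)$. The corresponding eigenvalues $\tau_k/(1+\tau_k)$ of $T$ have modulus

$$\frac12-\frac{\operatorname{Re}\theta_k}{4K}+o(1/K).$$

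For large $K$ these are smaller than the remaining eigenvalue,

$$\frac{q_3}{1+q_3}=\frac1{2+\gamma/K^2}=\frac12-\frac\gamma{4K^2}+O(K^{-4}).$$

This proves the first assertion. The second follows by taking $\gamma$ arbitrarily close to $1/8$ and applying theorem 2.1(ii). ∎

Thus, in every fixed dimension, neither the exponent $2$ nor the constant $1/32$ in theorem 2.1(ii) can be improved.

The same problem shows why the scope of the theorem is restricted as it is.

- *Block structure.* The full matrix $H=\epsilon P+\epsilon^{-1}(I-P)$ gives $T=\frac\epsilon{1+\epsilon}I$, but couples the blocks in step (3).
- *Convergence of the penalties.* Let $b=0$ and alternate the penalties $\lambda I$ and $\lambda^{-1}I$, in the spirit of the varying parameters of [13]. By (20), two steps multiply $w^t$ by $\lambda/(1+\lambda)^2$, which can be arbitrarily small.
- *Absence of relaxation.* Relaxation with parameter $\alpha\in(0,2)$, as in [1], replaces $T$ by $(1-\alpha)I+\alpha T$. For $\lambda=1$ the factor becomes $1-\alpha/2$.
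- *The primal-dual error.* For small $\lambda$, formula (20) shows that $z^t$ converges quickly while $p^t$ converges slowly. Our bounds concern the pair, as does the stopping rule in [8, section 6].

## 4 Corollaries

### 4.1 Almost all starting points

Theorem 2.1(iv) concerns the late iterations. For smooth problems with one varying scalar per block, it extends back to the starting point.

**Corollary 4.1** *Let assumptions 1.1 and 1.2 hold, with $H_i^t=\lambda_i^tH_i$ for positive scalars $\lambda_i^t$. Suppose that $f$ is $C^2$ on $\mathbb R^N$, with positive definite Hessian everywhere. Then, for almost every $(z^0,p^0)$,*

$$\limsup_t\|(z^t,p^t)-(\bar z,\bar p)\|^{1/t}\ge\rho(H).$$

**Proof:** Each $\Psi_t$ is $C^1$. If $\Phi$ denotes the Hessian of $f$ at the minimizer in (3), then

$$\Psi_t'=(\Phi+H^t)^{-1}\big[H^tP_{H^{t-1}}+\Phi(I-P_{H^{t-1}})\big].$$

Write a vector in its kernel as $Bv+y$, with $B^TH^{t-1}y=0$. Then $y=-\Phi^{-1}H^tBv$, and so $B^TH^{t-1}\Phi^{-1}H^tBv=0$. The blocks $\lambda_i^{t-1}\lambda_i^tH_i\Phi_i^{-1}H_i$ are spd, which forces $v=0$ and $y=0$. Thus $\Psi_t$ is a local diffeomorphism.

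The map $(z^0,p^0)\mapsto w^1$ is a submersion, since its derivative in $p^0$ is $(\Phi+H^0)^{-1}\Phi$. Hence null sets have null preimages under each map $(z^0,p^0)\mapsto w^s$. A sequence violating the conclusion converges to $\bar w$, so for some $s$ its iterate $w^s$ lies in the null set of theorem 2.1(iv). A countable union of null sets is null. ∎

### 4.2 Coupling constraints

Consider minimizing $\sum_if_i(x_i)$ subject to $\sum_iD_ix_i=d$, where $D=[D_1\ \cdots\ D_K]$ has full row rank $m<N$. This is problem (1) with the columns of $B$ a basis of $\ker D$. For $D_i=I$, the iteration is the resource proximization scheme of [8, section 5] with equality coupling constraints, except that each block may have its own penalty.

**Corollary 4.2** *Suppose that this problem satisfies assumption 1.1 and that $F\succ0$. Then parts (i) and (ii) of theorem 2.1 also hold with $n$ replaced by $m$, and $\ell$ replaced by the least $\ell'$ such that*

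$$D_iF_i^{-1}D_i^T\preceq\ell'\sum_jD_jF_j^{-1}D_j^T,\qquad i=1,\dots,K.$$

**Proof:** Replace $(F,H,B)$ by $(F^{-1},H^{-1},D^T)$. This changes $C$ to $C^{-1}$, and so $R$ to $-R$. It changes the range of $U$ to its orthogonal complement, and so $S$ to $-S$. The product $W$ is unchanged, and theorem 2.1 applies to the new data. ∎

## 5 Penalties for the Fermat-Weber problem

The test problem of [8] is

$$\min_{z\in\mathbb R^n}\ \sum_{i=1}^Ka_i\|z-b_i\|,\qquad a_i>0,$$

written in the form (1) with $f_i(x_i)=a_i\|x_i\|$ and $B_i=I$. We assume that the points $b_i$ are not collinear and that the solution $\bar z$ is not one of them. Put

$$e_i=\frac{\bar z-b_i}{\|\bar z-b_i\|},\qquad\omega_i=\frac{a_i}{\|\bar z-b_i\|},\qquad\Omega=\sum_i\omega_i,\qquad\Sigma=\frac1\Omega\sum_i\omega_ie_ie_i^T.$$

The largest eigenvalue $\beta$ of $\Sigma$ is less than one. It is the local convergence factor of Weiszfeld's algorithm [7]. We have $F_i=\omega_i(I-e_ie_i^T)$ and $Q=\Omega(I-\Sigma)$. So assumption 1.1 holds, and

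$$\ell\le\frac{\max_i\omega_i}{(1-\beta)\Omega}.$$

The experiments in [8] use one scalar penalty per block. The next theorem gives a condition under which this is nearly optimal, and shows that full matrices can be needed otherwise.

**Theorem 5.1** *(i) Under the assumptions above, the penalties $H_i=\omega_iI$ give $\rho(H)=\max\{\frac12,\beta\}$. If $\beta\le\frac12$, no block penalty improves on their factor by more than $\ell/[2(1+\sqrt{1-\ell})^2]$.*

*(ii) Let $0<\varphi<\pi/4$. Take unit weights at the four points of the unit circle in $\mathbb R^2$ with polar angles $\pi/4\pm\varphi$ and $5\pi/4\pm\varphi$. Every diagonal penalty has $\rho(H)\ge1/(1+4\sin\varphi)$, whereas block penalties give factors arbitrarily close to $1/2$.*

**Proof:** For (i), let $V=\operatorname{diag}(e_1,\dots,e_K)$, an $N\times K$ matrix with orthonormal columns. The stated penalties give $R=VV^T$ and $U^TVV^TU=\Sigma$. The eigenvalues of $W=SVV^T$ are those of $V^TSV=I-2V^TUU^TV$, together with $N-K>0$ zeros. The eigenvalues of $T$ are therefore $1/2$ and those of $V^TUU^TV$. The latter matrix is positive semidefinite, with largest eigenvalue $\beta$. The second assertion follows from theorem 2.1(i).

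For (ii), we first take the trace in (8):

$$\operatorname{tr}\Gamma=\operatorname{tr}G^{-1}+\sum_jq_j\big(1-q_ju_j^TG^{-1}u_j\big).$$

By lemma 2.2, every block penalty thus satisfies

$$
\frac{N\rho}{1-\rho}\ \ge\ \operatorname{tr}(Q^{-1}B^THB)+(1-\ell)\operatorname{tr}(H^{-1}F). \tag{21}
$$

In the example, $\bar z=0$ and $N=8$. Each $F_i$ is a rank one projector and occurs twice, so $\ell\le1/2$. The vector $(1,1)$ is an eigenvector of $Q$ with eigenvalue $4\sin^2\varphi$.

If $H_i$ is diagonal with trace $h_i$, then $\operatorname{tr}(Q^{-1}H_i)\ge h_i/(8\sin^2\varphi)$ and $\operatorname{tr}(H_i^{-1}F_i)\ge1/h_i$. Hence (21) gives

$$\frac{8\rho}{1-\rho}\ \ge\ \sum_{i=1}^4\Big(\frac{h_i}{8\sin^2\varphi}+\frac1{2h_i}\Big)\ \ge\ \frac2{\sin\varphi},$$

which is the stated bound. The last assertion is theorem 2.1(iii). ∎

The penalties in part (i) depend on the solution, so they serve as a benchmark for heuristics. For $n=16$, table 1 of [8] reports median counts that rise by nine or ten iterations when the accuracy is raised from six to eight digits. A factor of $1/2$ corresponds to about $6.6$ iterations for two digits. On any instance with $\ell\le1/10$, theorem 2.1(i) gives $\rho(H)>0.486$, which corresponds to more than $6.3$ iterations for every block penalty.

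## 6 Conclusions and open questions

At a regular solution of small leverage, the best local factor available to the unrelaxed method with block penalties is close to $1/2$. Penalty matrices can remove the effect of ill conditioning on this factor, which diagonal penalties cannot always do. Further tuning gains at most $(1+o(1))\ell^2/32$ as $n\ell\to0$, and this gain is realized on the problem of computing a mean.

Two questions remain. Our bound that is free of the dimension allows a gain of about $\ell/8$, and we do not know whether the gain is still $O(\ell^2)$ when $n\ell$ is large. Also, theorem 2.1(iv) treats penalties prescribed in advance. It does not exclude a rule that uses the iterates to steer them into the exceptional null set.
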